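# THE CONSTRAINT SET IN LIPSCHITZ, WEAKLY CONTINUOUS PSEUDOMONOTONE VARIATIONAL INEQUALITIES: TWO CHARACTERIZATIONS

Claude

*Autonomous unpublished manuscript*

We study pseudomonotone, Lipschitz and weakly sequentially continuous operators $\phi$ on a closed convex subset $C$ of a Hilbert space, excluding those that are orthogonal to $C-C$ throughout a nonempty relatively open subset of $C$. Call $C$ asymptotically conical if $\operatorname{dist}(2x_n-x,C)\to0$ whenever $x_n\in C$ and $x_n\rightharpoonup x$. On such a set, either $\phi$ is monotone or the bifunction $\langle\phi(x),y-x\rangle$ is jointly weakly sequentially continuous. On every other closed convex set, we construct an operator that has neither property, even after multiplication by an arbitrary positive function. For cones, the condition says that the metric projection is weakly sequentially continuous. We also determine the sets on which every strongly pseudomonotone, Lipschitz and weakly sequentially continuous operator is strongly monotone.

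Keywords: Pseudomonotone variational inequality, pseudomonotone equilibrium problem, weak sequential continuity, monotone operator, projection.

MSC2020: 47H05, 47J20, 49J40.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For an operator $\phi:C\to H$, the variational inequality problem (VI) asks for $x\in C$ with

$$\langle\phi(x),y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$

We write $VI(C,\phi)$ for its solution set. The operator is pseudomonotone if

$$\langle\phi(x),y-x\rangle\ge0\ \Rightarrow\ \langle\phi(y),y-x\rangle\ge\gamma\|y-x\|^2,\quad\forall x,y\in C,$$

holds with $\gamma=0$. It is $\gamma$-strongly pseudomonotone if this holds with $\gamma>0$.

Convergence proofs for (1) in infinite dimensions commonly use some form of weak continuity. Ceng, Teboulle and Yao [3] assumed sequential weak-to-strong continuity. Vuong [12] showed that weak sequential continuity suffices for the extragradient method, and Boţ, Csetnek and Vuong [1] did the same for Tseng's method. We call $\phi$ *admissible* if it is pseudomonotone, Lipschitz and weakly sequentially continuous on $C$. The examples given in [1, Example 2.1] are monotone affine maps multiplied by positive functions.

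For a bifunction $\varphi:C\times C\to\mathbb R$, the equilibrium problem (EP) asks for $x\in C$ with

$$\varphi(x,y)\ge0,\quad\forall y\in C.\tag{2}$$

Guo, Yu and Zhu [6] seek a common solution of (1) and (2), using a separate linesearch for each problem. Their operator is admissible. Their bifunction vanishes on the diagonal, is pseudomonotone on its solution set, is convex and subdifferentiable in the second variable, and satisfies

(BF3): $\varphi(x_n,y_n)\to\varphi(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $C$.

Problem (1) is problem (2) for

$$\varphi(x,y)=\langle\phi(x),y-x\rangle.\tag{3}$$

If $\phi$ is admissible, this bifunction meets all the conditions just listed, except possibly (BF3). The pairing of hypotheses in [6] therefore raises a question. *On which sets $C$ is there an admissible VI that is neither a monotone VI nor an instance of the accompanying EP?*

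We answer this question for nondegenerate operators. Call $x\in C$ *inert* if $\langle\phi(x),y-x\rangle=0$ for all $y\in C$. Call $\phi$ *nondegenerate* if its inert points have empty interior relative to $C$. This holds, for instance, whenever $VI(C,\phi)$ has empty interior relative to $C$. Finally, call $C$ *asymptotically conical* if

$$x_n\in C,\quad x_n\rightharpoonup x\quad\Longrightarrow\quad\operatorname{dist}(2x_n-x,C)\to0.\tag{4}$$

Theorem 3.1 shows that (4) holds exactly when every nondegenerate admissible operator is monotone or satisfies (BF3). When (4) fails, there is such an operator that no positive rescaling places in either class. The set $C$ need not have interior points, and $H$ need not be separable. In particular, the positive cones of $\ell^2$ and $L^2(0,1)$ fall on opposite sides. Theorem 3.2 gives the corresponding classification for strongly pseudomonotone admissible operators, which depends on a different property of $C$.

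The closest earlier results known to us derive convexity or monotonicity from additional algebraic structure. Debreu and Koopmans [5] treat separable quasiconvex functions, Crouzeix and Hassouni [4] treat separable quasimonotone operators, and Hadjisavvas [7] treats operators with a family of quasimonotone translates. We use an idea from [4, 5]: a deficit of monotonicity in one factor must be offset by a surplus in another. Here weakly null sequences play the part of the second factor. Our iterated limits follow the spreading model technique of Brunel and Sucheston [2]. Lemma 2.2 is a weighted discrete form of Tanaka's inequality [11] for the Skorokhod reflection [10]. Monotonicity of finite data up to positive multipliers appears in John [8]. We know of no earlier characterization of the constraint sets in either theorem.

## 2. Notations and Lemmas

We write $d_C(x)=\operatorname{dist}(x,C)$. The projection satisfies (see [9])

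$$\langle y-proj_C[y],\,x-proj_C[y]\rangle\le0,\quad\forall y\in H,\ x\in C.\tag{5}$$

From now on, $\varphi$ denotes the bifunction (3), and we say that $\phi$ satisfies (BF3) when $\varphi$ does. Monotonicity of $\phi$ means that $\varphi(x,y)+\varphi(y,x)\le0$ on $C\times C$. A *positive multiple* of $\phi$ is an operator $x\mapsto\lambda(x)\phi(x)$, where $\lambda:C\to(0,\infty)$ is arbitrary. It has the same solution set as $\phi$.

Fix a free ultrafilter on $\mathbb N$, and let $\operatorname{Lim}_n$ denote the limit of a bounded real sequence along it. We abbreviate $\operatorname{Lim}_n\operatorname{Lim}_m$ to $\operatorname{Lim}_{n,m}$, and similarly for three indices. Choosing the indices one after another gives the following fact.

(D): For finitely many bounded arrays, there are strictly increasing sequences of indices along which every array converges to its iterated limit.

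Let $\mathcal R$ be the set of weakly null sequences $z=(z_n)$ such that $d_C(x+z_n)\to0$ for some $x\in C$. This set is stable under passing to subsequences.

**Lemma 2.1.** *The following statements are equivalent:*

(a) *$C$ is asymptotically conical.*

(b) *If $(y_n)$ is bounded and $x_n=proj_C[y_n]\rightharpoonup x$, then $\langle y_n-x_n,x_n-x\rangle\to0$.*

(c) *$d_C(y+sz_n+tw_n)\to0$ for all $y\in C$, $z,w\in\mathcal R$ and $s,t\ge0$.*

*They imply that $proj_C$ is weakly sequentially continuous. If $C$ is a cone, the converse also holds.*

*Proof.* Assume (a). By (5),

$$0\le\langle y_n-x_n,x_n-x\rangle=\langle y_n-x_n,(2x_n-x)-x_n\rangle\le\|y_n-x_n\|\,d_C(2x_n-x),$$

which gives (b).

Assume (b), and let $y_n\rightharpoonup y$. If a subsequence of $p_n=proj_C[y_n]$ converges weakly to $p$, then (b) and (5) give $\langle y-p,x-p\rangle\le0$ for all $x\in C$. Thus $p=proj_C[y]$, and the projection is weakly sequentially continuous.

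Now take $y_n=y+sz_n+tw_n$ as in (c), and put $u_n=y_n-p_n$. Then $p_n\rightharpoonup y$, $u_n\rightharpoonup0$ and $\langle u_n,p_n-y\rangle\to0$. Choose $x\in C$ with $d_C(x+z_n)\to0$. By (5),

$$\langle u_n,x+z_n-p_n\rangle\le\|u_n\|\,d_C(x+z_n),$$

so $\limsup\langle u_n,z_n\rangle\le0$. The same holds for $w$. Consequently,

$$\|u_n\|^2=s\langle u_n,z_n\rangle+t\langle u_n,w_n\rangle-\langle u_n,p_n-y\rangle\to0,$$

which is (c). Taking $z_n=x_n-x$, $y=x$, $s=2$ and $t=0$ in (c) gives (a).

Finally, let $C$ be a cone with weakly sequentially continuous projection. To check (b), we may assume $y_n\rightharpoonup y$, so that $x=proj_C[y]$. Then (b) follows from $\langle y_n-x_n,x_n\rangle=0=\langle y-x,x\rangle$. □

The next two lemmas supply the ingredients of our construction. For $B\ge1$ and $a\in\ell^2$, put

$$\theta(s)=\int_0^s\min\{t,B\}\,dt,\qquad S_0(a)=0,\qquad S_n(a)=\max_{j\le n}(a_j-1)^+,$$

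$$\mu_n(a)=\theta(S_n(a))-\theta(S_{n-1}(a)),\quad n\ge1.\tag{6}$$

The sequence $\mu(a)$ is nonnegative and finitely supported.

**Lemma 2.2.** *The map $\mu:\ell^2\to\ell^2$ is monotone, $2B$-Lipschitz and weakly sequentially continuous. If $a_n\le B$ and $b_n\le B$ for all $n$, then*

$$\langle\mu(a),b-a\rangle\le\big(8B^3\langle\mu(a)-\mu(b),a-b\rangle\big)^{1/2}.\tag{7}$$

*Proof.* The first $N$ coordinates of $\mu$ define a Lipschitz map on $\mathbb R^N$. Away from the hyperplanes $a_i=a_j$ and $a_i=1$, the indices $n_1<\dots<n_r$ at which $S_n$ increases are locally constant. There the only nonzero coordinates are

$$\mu_{n_j}(a)=\theta(a_{n_j}-1)-\theta(a_{n_{j-1}}-1),$$

with the second term omitted for $j=1$. Thus the derivative has norm at most $2B$ almost everywhere. Letting $N\to\infty$ gives the Lipschitz bound. Each $\mu_n$ depends continuously on finitely many coordinates, and $\mu$ is bounded on bounded sets. Hence $\mu$ is weakly sequentially continuous.

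For $a,b\in\ell^2$, put

$$\delta_n=S_n(a)-S_n(b),\qquad\sigma_n=\int_0^1\theta'\big(tS_n(a)+(1-t)S_n(b)\big)\,dt.$$

Then $\sigma_0=0$, the sequence $(\sigma_n)$ is nondecreasing, and $\theta(S_n(a))-\theta(S_n(b))=\sigma_n\delta_n$. If $\mu_n(a)>0$, then $a_n=S_n(a)+1$, while always $b_n\le S_n(b)+1$. Therefore

$$\langle\mu(a),b-a\rangle\le-\sum_n\delta_n\mu_n(a),\qquad\langle\mu(b),a-b\rangle\le\sum_n\delta_n\mu_n(b).\tag{8}$$

Since $2\delta_n\delta_{n-1}\le\delta_n^2+\delta_{n-1}^2$, we have

$$\delta_n(\sigma_n\delta_n-\sigma_{n-1}\delta_{n-1})\ge\tfrac12\delta_n^2(\sigma_n-\sigma_{n-1})+\tfrac12(\sigma_n\delta_n^2-\sigma_{n-1}\delta_{n-1}^2).$$

Summing and using (8), we obtain

$$\langle\mu(a)-\mu(b),a-b\rangle\ge\tfrac12\sum_n\delta_n^2(\sigma_n-\sigma_{n-1})\ge0.\tag{9}$$

If all $a_n,b_n\le B$, then $\sigma_n=\frac12(S_n(a)+S_n(b))\le B$ and $\mu_n(a)\le2B(\sigma_n-\sigma_{n-1})$. Now (7) follows from (8), (9) and the Cauchy–Schwarz inequality. □

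In $\mathbb R^2$, let

$$p_1=p_5=(1,0),\qquad p_2=(2,1),\qquad p_3=(-1,0),\qquad p_4=(2,-1).$$

Then $\det(p_i,p_{i+1})=1$ for $1\le i\le4$.

**Lemma 2.3.** *There are constants $\rho,c>0$ and a Lipschitz map $h:\mathbb R^2\to\mathbb R^2$, equal to the identity near $0$, with the following properties:*

(i) *If $\langle h(\xi)-h(\eta),\xi-\eta\rangle<0$, then $\|\xi\|,\|\eta\|\le\rho$ and $|\det(\xi,\eta)|\ge c\|\xi-\eta\|$.*

(ii) *$\sum_{i=1}^4\langle h(p_{i+1})-h(p_i),p_{i+1}-p_i\rangle=-2$.*

*Proof.* Choose a smooth function $f$ with compact support in $(0,\infty)$ such that $f(1)=13$ and $f'\ge-\frac12$. Choose a smooth function $\chi$ from the unit circle to $[0,1]$ that equals $1$ at $p_1$ and vanishes in the directions of $p_2,p_3,p_4$. Set

$$h(rv)=(r+f(r)\chi(v))v,\qquad r\ge0,\quad\|v\|=1.$$

Then $h-I$ is smooth and compactly supported, and the sum in (ii) equals $24-26=-2$.

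For every unit vector $v$ and every $t\in\mathbb R$, we have $\langle Dh(tv)v,v\rangle\ge\frac12$. Since $Dh$ is uniformly continuous, there is $c>0$ such that $h$ is monotone along every line within distance $c$ of the origin. The line through $\xi\ne\eta$ has distance $|\det(\xi,\eta)|/\|\xi-\eta\|$ from the origin. This gives the determinant bound in (i).

Under the hypothesis of (i), one of $\xi,\eta$ lies in the support of $h-I$, and $\|\xi-\eta\|\le2\sup\|h-I\|$. This gives $\rho$. □

## 3. Main results

We first construct an operator on an arbitrary set that fails (4), and establish its properties. We then prove the two characterizations.

**Construction 3.1.** Suppose that $C$ is not asymptotically conical.

*Step 1.* Statement (b) of Lemma 2.1 fails. After translating $C$, passing to a subsequence and rescaling the normals $y_n-x_n$, we obtain $x_n\in C$ and $u_n\in H$ with

$$x_n\rightharpoonup0\in C,\qquad u_n\rightharpoonup u,\qquad\langle u_n,x_n\rangle\to4,\qquad\langle u_n,x-x_n\rangle\le0\quad(x\in C).$$

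Put $w_n=u_n-u$. Then $w_n\rightharpoonup0$, $\langle w_n,x_n\rangle\to4$, and

$$\langle w_n,x\rangle\le\langle u_n,x_n\rangle-\langle u,x\rangle,\quad\forall x\in C.\tag{10}$$

*Step 2.* Since $x_n\not\to0$, the set $C$ is infinite-dimensional. Choose a two-dimensional triangle $Q\subset\frac12C\subset C$ and a continuous affine map $\pi:H\to\mathbb R^2$ such that $\pi(Q)$ contains the disc of radius $3$ about $0$ and

$$\sup_{x\in C}\frac{|\langle u,x\rangle|}{1+\|\pi x\|}<\infty.\tag{11}$$

If $\langle u,\cdot\rangle$ vanishes on $C$, then (11) is automatic. Otherwise, choose $Q$ on which this functional is nonconstant, use the functional as the first coordinate of a map injective on $Q$, and then translate and dilate in $\mathbb R^2$. Let $A$ be the linear part of $\pi$.

*Step 3.* Pass to a further subsequence such that

$$|\langle w_i,w_j\rangle|\le2^{-i-j}\quad(i\ne j),\qquad\langle w_n,x\rangle\le1\quad(x\in Q,\ n\ge1).$$

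The Gram matrix of $(w_n)$ is then bounded on $\ell^2$, so $Wx=(\langle w_n,x\rangle)_n$ defines a bounded operator $W:H\to\ell^2$. By (10) and (11), there is $B\ge1$ such that

$$\langle w_n,x\rangle\le B\quad\text{for all }n\text{ and all }x\in C\text{ with }\|\pi x\|\le\rho.\tag{12}$$

Use this $B$ in (6), and set $M(x)=W^*\mu(Wx)$. The operator $M$ is monotone and vanishes on $Q$.

*Step 4.* With $J(\xi_1,\xi_2)=(-\xi_2,\xi_1)$ and $\varepsilon>0$, define

$$\phi(x)=A^*\big(J\pi x+\varepsilon h(\pi x)\big)+\varepsilon M(x).\tag{13}$$

**Proposition 3.1.** *For all sufficiently small $\varepsilon>0$, the operator* (13) *has the following properties on $C$:*

(i) *It is admissible.*

(ii) *It is nondegenerate, and $VI(C,\phi)\ne\emptyset$.*

(iii) *No positive multiple of it is monotone.*

(iv) *No positive multiple of it satisfies* (BF3).

*Proof.* For $x,y\in C$, write $\xi=\pi x$ and $\eta=\pi y$. Then

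$$\varphi(x,y)=\det(\xi,\eta)+\varepsilon\langle h(\xi),\eta-\xi\rangle+\varepsilon\langle M(x),y-x\rangle.\tag{14}$$

(i) Lemmas 2.2 and 2.3 give Lipschitz continuity and weak sequential continuity. Suppose that $\varphi(x,y)\ge0$ and $\varphi(y,x)>0$. Adding these inequalities gives

$$0\le\langle M(x)-M(y),x-y\rangle<-\langle h(\xi)-h(\eta),\xi-\eta\rangle\le\operatorname{Lip}(h)\|\xi-\eta\|^2.$$

Thus $\xi\ne\eta$, and Lemma 2.3(i) applies. By (12) and (7), both $\langle M(x),y-x\rangle$ and $\langle M(y),x-y\rangle$ are at most $(8B^3\operatorname{Lip}(h))^{1/2}\|\xi-\eta\|$. Applying (14) to $(x,y)$ and to $(y,x)$, we get

$$c\|\xi-\eta\|\le|\det(\xi,\eta)|\le\varepsilon\Big(\max_{\|\zeta\|\le\rho}\|h(\zeta)\|+(8B^3\operatorname{Lip}(h))^{1/2}\Big)\|\xi-\eta\|.$$

This is impossible once $\varepsilon$ is below a bound independent of $x$ and $y$. Hence $\phi$ is pseudomonotone.

(ii) The point of $Q$ that $\pi$ maps to $0$ is a zero of $\phi$, so it solves (1).

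Let $x$ be inert. Pseudomonotonicity gives $\varphi(y,x)\le0$ for all $y\in Q$. Therefore

$$\langle(J+\varepsilon I)\eta,\pi x-\eta\rangle\le0$$

for all small $\eta\in\mathbb R^2$. Taking $\eta=t(J+\varepsilon I)^{-1}\pi x$ and letting $t\downarrow0$ gives $\pi x=0$. Since $\pi$ is affine and nonconstant on $C$, its zero set has empty interior relative to $C$.

(iii) Take $q_i\in Q$ with $\pi q_i=p_i$. By (14),

$$\begin{aligned}\varphi(q_i,q_{i+1})&=1+\varepsilon\langle h(p_i),p_{i+1}-p_i\rangle=:\alpha_i,\\-\varphi(q_{i+1},q_i)&=1+\varepsilon\langle h(p_{i+1}),p_{i+1}-p_i\rangle=:\beta_i.\end{aligned}$$

These numbers are positive for small $\varepsilon$. If $\lambda\phi$ were monotone, then $\lambda(q_i)\alpha_i\le\lambda(q_{i+1})\beta_i$ for $1\le i\le4$. Multiplying gives $\prod\alpha_i\le\prod\beta_i$. However, Lemma 2.3(ii) yields

$$\prod_{i=1}^4\beta_i-\prod_{i=1}^4\alpha_i=-2\varepsilon+O(\varepsilon^2)<0.$$

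(iv) Put $v_n=q_1+\frac12x_n$. Since $q_1\in\frac12C$, we have $v_n\in C$. Moreover, $v_n\rightharpoonup q_1$ and $\langle w_n,v_n\rangle\to2$. Because $\mu_j(a)>0$ implies $a_j>1$,

$$\langle M(v_n),v_n\rangle\ge\sum_j\mu_j(Wv_n)\ge\theta\big((\langle w_n,v_n\rangle-1)^+\big)\to\tfrac12.$$

Also $M(v_n)\rightharpoonup0$ and $\pi v_n\to p_1$. Thus (14) gives

$$\limsup_{n\to\infty}\varphi(v_n,q_1)\le-\varepsilon/2.\tag{15}$$

Suppose that $\lambda\phi$ satisfies (BF3). Subtracting the values of its bifunction at $(v_n,q_2)$ and $(v_n,q_1)$, we obtain

$$\lambda(v_n)\langle\phi(v_n),q_2-q_1\rangle\to\lambda(q_1)\alpha_1.$$

The inner product tends to $\alpha_1>0$, so $\lambda(v_n)\to\lambda(q_1)>0$. Now (BF3) forces $\varphi(v_n,q_1)\to0$, contrary to (15). □

**Theorem 3.1.** *For a nonempty closed convex set $C\subset H$, the following statements are equivalent:*

(a) *$C$ is asymptotically conical.*

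(b) *Every nondegenerate admissible operator on $C$ is monotone or satisfies* (BF3).

(c) *Every nondegenerate admissible operator $\phi$ on $C$ with $VI(C,\phi)\ne\emptyset$ has a positive multiple that is monotone or satisfies* (BF3).

*If $C$ is a cone, they hold if and only if $proj_C$ is weakly sequentially continuous.*

*Proof.* Clearly (b) implies (c), and Proposition 3.1 shows that (c) implies (a). The assertion about cones comes from Lemma 2.1. It remains to derive (b) from (a).

Let $\phi$ be nondegenerate and admissible, with Lipschitz constant $L>0$. Extend it to $H$ as $\phi\circ proj_C$. By Lemma 2.1, the extension is $L$-Lipschitz and weakly sequentially continuous, and $\mathcal R$ is a convex cone.

Every variable point used below is a point of $C$ plus a nonnegative combination of terms of sequences in $\mathcal R$. By (D) and Lemma 2.1(c), replacing these points by their projections does not change any of the limits taken. We may therefore pass inequalities on $C$ to such limits. In particular, if the limit of $\varphi(X,Y)$ is positive, then the limit of $\varphi(Y,X)$ is nonpositive.

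For $x\in C$, define

$$\kappa(x)=\sup\Big\{\limsup_{n\to\infty}\langle\phi(x+z_n),e_n\rangle:\ z,e\in\mathcal R,\ \sup_n\|e_n\|\le1\Big\}\in[0,\infty].$$

Since $\kappa(x)\le\kappa(y)+L\|x-y\|$, either $\kappa\equiv\infty$, or $\kappa$ is finite and $L$-Lipschitz. In the finite case, extend it to $H$ as $\kappa\circ proj_C$. Then, for $x\in H$ and $z,e\in\mathcal R$,

$$\limsup_{n\to\infty}\langle\phi(x+z_n),e_n\rangle\le\big(\kappa(x)+Ld_C(x)\big)\limsup_{n\to\infty}\|e_n\|.\tag{16}$$

**Step 1.** *If $\kappa\equiv0$, then $\phi$ satisfies* (BF3).

Let $x\in C$ and $z\in\mathcal R$. Weak sequential continuity gives

$$\operatorname{Lim}_{n,m}\varphi(x+z_n,x+z_m)=\operatorname{Lim}_{n,m}\varphi(x+z_m,x+z_n)=-\operatorname{Lim}_n\langle\phi(x+z_n),z_n\rangle.$$

The first two limits cannot both be positive. Hence $\operatorname{Lim}_n\langle\phi(x+z_n),z_n\rangle\ge0$.

Apply this to $z+te$, where $e\in\mathcal R$ and $t>0$. Since (16) gives $\operatorname{Lim}_n\langle\phi(x+z_n+te_n),z_n\rangle\le0$, we get

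$$\operatorname{Lim}_n\langle\phi(x+z_n+te_n),e_n\rangle\ge0.$$

Letting $t\downarrow0$ and using (16) again gives $\operatorname{Lim}_n\langle\phi(x+z_n),e_n\rangle=0$. The same holds for all subsequences, so the ordinary limit is $0$.

If $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $C$, then $(x_n-x)$ and $(y_n-y)$ belong to $\mathcal R$. Therefore

$$\varphi(x_n,y_n)=\langle\phi(x_n),y-x\rangle+o(1)\to\varphi(x,y).$$

**Step 2.** *If $\kappa\equiv\infty$, then $\phi$ is monotone. Otherwise,*

$$\kappa(y)\varphi(x,y)+\kappa(x)\varphi(y,x)\le0,\quad\forall x,y\in C.\tag{17}$$

By symmetry, it suffices to consider pairs with $b:=\varphi(y,x)>0$. Then $a:=-\varphi(x,y)>0$. We may assume $\kappa(x)>0$.

Take $z,e\in\mathcal R$ with $\|e_n\|\le1$ and $\langle\phi(x+z_n),e_n\rangle\to\alpha>0$. For $s>a/\alpha$,

$$\varphi(x+z_n,y+z_n+se_n)\to-a+s\alpha>0.$$

Reversing the two arguments gives

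$$b\le s\beta,\qquad\text{where }\beta=\operatorname{Lim}_n\langle\phi(y+z_n+se_n),e_n\rangle.$$

Here $\beta\le\kappa(y)$ and $\beta\le\alpha+L(\|x-y\|+s)$. Letting $s\downarrow a/\alpha$, we obtain

$$\alpha b\le a\kappa(y),\qquad b\le a+\frac{aL}{\alpha}\Big(\|x-y\|+\frac a\alpha\Big).$$

Now let $\alpha\to\kappa(x)$. If $\kappa$ is finite, the first inequality gives (17). If $\kappa\equiv\infty$, the second gives $b\le a$, which is monotonicity.

It remains to exclude the case in which $\kappa$ is finite and not identically zero. In that case, nondegeneracy provides $x',y'\in C$ with $\kappa(x')>0$ and $\varphi(x',y')\ne0$. For small $t>0$, put $x=x'+t(y'-x')$. By continuity, $\kappa(x)>0$, and one of the points $y=x\pm t(y'-x')\in C$ satisfies $\kappa(y)>0$ and $\varphi(x,y)>0$. After translating $x$ to the origin, we have

$$0,y\in C,\qquad\kappa(0)>0,\qquad\kappa(y)>0,\qquad\langle\phi(0),y\rangle>0.\tag{18}$$

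**Step 3.** *Under* (18), *$\operatorname{Lim}_n\kappa(z_n)>0$ for every $z\in\mathcal R$.*

Suppose that this fails for some $z$. The function $k(s)=\operatorname{Lim}_n\kappa(sz_n)$ is Lipschitz, and $k(0)>0$. After rescaling $z$, we may assume that its first positive zero is $1$. Put $r=\sup_n\|z_n\|$. For $s,t\ge0$, define the continuous functions

$$\begin{aligned}g(s)&=\operatorname{Lim}_n\langle\phi(sz_n),z_n\rangle,\\G(s,t)&=\operatorname{Lim}_{n,m}\langle\phi(sz_n+tz_m),z_m\rangle,\\K(s,t)&=\operatorname{Lim}_{n,m}\kappa(sz_n+tz_m).\end{aligned}$$

Then $K(s,0)=K(0,s)=k(s)$, $g(0)=0$ and $G(0,t)=g(t)$. By (16),

$$G(s,t)\le rk(s)\le Lr^2(1-s),\quad0\le s\le1.\tag{19}$$

Applying (17) to $z_n$ and $y$, and using $k(1)=0$, gives

$$g(1)\ge\langle\phi(0),y\rangle>0.$$

Weak sequential continuity yields $\operatorname{Lim}_{n,m}\langle\phi(sz_n+tz_m),z_n\rangle=g(s)$. Applying (17) to $sz_n+tz_m$ and $s'z_n+t'z_m$, we therefore get

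$$K(s,t)=0<K(s',t')\quad\Longrightarrow\quad g(s)(s'-s)+G(s,t)(t'-t)\le0.\tag{20}$$

Taking $(s,t)=(0,1)$ shows that $K(s',t')=0$ for $t'>1$, and by continuity also for $t'=1$. So, for $0\le s<1$, the first zero $\tau(s)$ of $K(s,\cdot)$ lies in $(0,1]$.

Set $t=\tau(s)$ in (20). The choice $(s',t')=(s,0)$ gives $G(s,\tau(s))\ge0$. Letting $t'\uparrow\tau(s')$ gives

$$g(s)(s'-s)\le G(s,\tau(s))\big(\tau(s)-\tau(s')\big),\quad0\le s<s'<1.$$

Take $s_j=1-2^{-j}$. For large $j$, we have $g(s_j)\ge g(1)/2$, and (19) implies

$$\tau(s_j)-\tau(s_{j+1})\ge\frac{g(1)}{4Lr^2}.$$

This is impossible for a sequence in $(0,1]$.

**Step 4.** *Condition* (18) *leads to a contradiction.*

Choose $z,e\in\mathcal R$ with $\|e_n\|\le1$ and

$$\langle\phi(z_n),e_n\rangle\to\alpha\ge\tfrac{12}{13}\kappa(0).$$

Put $r=\sup_n\|z_n\|$, fix $s>13r$, and let $w=z+se$. Define

$$\beta=\operatorname{Lim}_{n,m}\langle\phi(z_n+w_m),e_m\rangle.$$

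We also have $\operatorname{Lim}_{n,m}\langle\phi(z_n+w_m),e_n\rangle=\alpha$ and $\operatorname{Lim}_{n,m}\langle e_n,e_m\rangle=0$. If $\beta>0$, then (D) and (16) give

$$\alpha^2+\beta^2=\operatorname{Lim}_{n,m}\langle\phi(z_n+w_m),\alpha e_n+\beta e_m\rangle\le\kappa(0)\sqrt{\alpha^2+\beta^2}.$$

Thus $\beta\le\frac5{13}\kappa(0)$, whatever its sign.

Consider

$$X=z_l+w_n,\qquad Y=z_n+w_m,\qquad X-Y=z_l+se_n-w_m.$$

The limits $\operatorname{Lim}_{l,n,m}\kappa(X)$ and $\operatorname{Lim}_{l,n,m}\kappa(Y)$ are equal. They are positive by (D) and Step 3. Hence (17) gives

$$\operatorname{Lim}_{l,n,m}\langle\phi(X)-\phi(Y),X-Y\rangle\ge0.\tag{21}$$

On the other hand, weak sequential continuity yields

$$\begin{aligned}\operatorname{Lim}_{l,n,m}\langle\phi(X),X-Y\rangle&=\operatorname{Lim}_l\langle\phi(z_l),z_l\rangle+s\beta,\\\operatorname{Lim}_{l,n,m}\langle\phi(Y),X-Y\rangle&=s\alpha-s\beta-\operatorname{Lim}_{n,m}\langle\phi(z_n+w_m),z_m\rangle.\end{aligned}$$

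By (D) and (16), each of the two limits on the right is at most $r\kappa(0)$. The left side of (21) is therefore at most

$$2r\kappa(0)-s(\alpha-2\beta)\le2\kappa(0)\Big(r-\frac s{13}\Big)<0.$$

This contradiction leaves only the cases $\kappa\equiv0$ and $\kappa\equiv\infty$. Steps 1 and 2 now give (b). □

For strongly pseudomonotone operators, nondegeneracy need not be assumed, and only the behaviour of $C$ at infinity matters.

**Theorem 3.2.** *For a closed convex set $C\subset H$ with at least two points, the following statements are equivalent:*

(a) *There are $c_n\in C$ with $\|c_n\|\to\infty$ and $c_n/\|c_n\|\rightharpoonup0$.*

(b) *For each $\gamma>0$, every $\gamma$-strongly pseudomonotone admissible operator on $C$ satisfies*

$$\langle\phi(y)-\phi(x),y-x\rangle\ge\gamma\|y-x\|^2,\quad\forall x,y\in C.$$

(c) *Every strongly pseudomonotone admissible operator on $C$ is monotone.*

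*Proof.* **Step 1.** (a) *implies* (b).

Put $e_n=c_n/\|c_n\|$. For $x\in C$ and $t\ge0$, let

$$x_n(t)=x+\frac t{\|c_n\|}(c_n-x).$$

This point belongs to $C$ for large $n$, and $x_n(t)-x-te_n\to0$. Define $g(x,t)=\operatorname{Lim}_n\langle\phi(x_n(t)),e_n\rangle$. If $\phi$ is $L$-Lipschitz, then

$$|g(x,t)-g(y,s)|\le L(\|x-y\|+|t-s|).\tag{22}$$

Fix $t>0$. If $\varphi(x_n(t),x)\ge0$ for infinitely many $n$, then

$$\langle\phi(x),x-x_n(t)\rangle\ge\gamma\|x-x_n(t)\|^2$$

for those $n$. This is impossible, because the two sides tend to $0$ and $\gamma t^2$. Since $x_n(2t)-x_n(t)=x_n(t)-x$, it follows that $\varphi(x_n(t),x_n(2t))>0$ for large $n$. Strong pseudomonotonicity then gives

$$g(x,2t)\ge\gamma t.\tag{23}$$

Fix $x,y\in C$ and $\delta>0$. For large $t$, set

$$s=t+\frac{\delta-\varphi(x,y)}{g(x,t)}>0.$$

Then $\operatorname{Lim}_n\varphi(x_n(t),y_n(s))=\delta>0$. By strong pseudomonotonicity and weak lower semicontinuity of the norm,

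$$\langle\phi(y),y-x\rangle+\big(\delta-\varphi(x,y)\big)\frac{g(y,s)}{g(x,t)}\ge\gamma\|y-x\|^2.$$

By (22) and (23), the quotient tends to $1$ as $t\to\infty$. Letting $\delta\downarrow0$ afterwards proves (b). Clearly (b) implies (c).

**Step 2.** (c) *implies* (a).

Suppose that (a) fails. Condition (a) is invariant under translation, so assume that $0,q\in C$ with $q\ne0$. We claim that there are a finite-dimensional subspace $V$ and a constant $N$ such that

$$\|x\|\le N(1+\|proj_V[x]\|),\quad\forall x\in C.\tag{24}$$

Otherwise, choose $c_n\in C$ inductively with

$$\|c_n\|>n(1+\|proj_{V_n}[c_n]\|),\qquad V_n=\operatorname{span}\{c_1,\dots,c_{n-1}\}.$$

The unit vectors $c_n/\|c_n\|$ lie in the span of the $c_j$, and their inner products with each $c_j$ tend to $0$. Hence they are weakly null, which gives (a). This proves the claim.

Enlarge $V$ so that $q\in V$. Let $f:[0,\infty)\to[1,3]$ be Lipschitz, equal to $3$ on $[0,\|q\|/2]$ and equal to $1$ on $[\|q\|,\infty)$. Put

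$$\lambda(x)=f(\|proj_V[x]\|),\qquad\phi(x)=\lambda(x)x.$$

This operator is weakly sequentially continuous and $1$-strongly pseudomonotone. If $\lambda(x)\ne\lambda(y)$ for $x,y\in C$, then by (24) one of the two points, say $x$, has norm at most $N(1+\|q\|)$. The identity

$$\phi(x)-\phi(y)=\lambda(y)(x-y)+(\lambda(x)-\lambda(y))x$$

therefore shows that $\phi$ is Lipschitz on $C$. Finally,

$$\langle\phi(q)-\phi(q/2),q/2\rangle=-\|q\|^2/4<0,$$

so (c) fails. □

**Remark 3.1.** The conditions in the two theorems are independent, as the following examples in infinite-dimensional spaces show.

| Set $C$ | Theorem 3.1(a) | Theorem 3.2(a) |
|---|---|---|
| Compact or finite-dimensional sets | holds | fails |
| Finite intersections of half-spaces, and $\ell^2_+$ | holds | holds |
| $L^2_+(0,1)$ | fails | holds |
| Bounded noncompact sets | fails | fails |

In the first row, weak and strong convergence of sequences in $C$ coincide. A finite intersection of half-spaces is invariant under translations by a closed subspace of finite codimension, which gives both conditions.

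The projection onto $\ell^2_+$ acts coordinatewise, so it is weakly sequentially continuous. The projection onto $L^2_+(0,1)$ is not, because the positive parts of the weakly null functions $\sin(2\pi nt)$ all have integral $1/\pi$. Both cones contain orthonormal sequences. A bounded noncompact set violates Lemma 2.1(c) for large $s$.

**Remark 3.2.** In [6], pseudomonotonicity is required on all of $H$, while continuity is required only on $C$. This gives the same class of operators on $C$. Indeed, extend an admissible operator by $\phi(x)=x-proj_C[x]$ for $x\notin C$. The extension is monotone outside $C$, and (5) gives $\varphi(x,y)<0$ for $x\notin C$ and $y\in C$. Hence it is pseudomonotone on $H$.

**Remark 3.3.** Nondegeneracy cannot be dropped from Theorem 3.1(b). On $C=\ell^2$, with standard basis $(e_n)$, put

$$\psi(t)=\min\{(t-2)^+,1\},\qquad b_n(x)=\psi(x_n)\Big(1-\max_{j<n}|x_j|\Big)^+,$$

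where the empty maximum is $0$. At most one $b_n(x)$ is positive. The operator

$$\phi(x)=\Big(1+\sum_n2^nb_n(x)\Big)\sum_m2^{-m}\psi(x_m)e_m$$

is a positive multiple of a monotone operator, so it is pseudomonotone. The term containing $b_n$ equals $b_n(x)\sum_{m\ge n}2^{n-m}\psi(x_m)e_m$. These terms are uniformly Lipschitz, and at most one is nonzero at each point, so $\phi$ is Lipschitz. Its $m$th coordinate depends only on $x_1,\dots,x_m$, so $\phi$ is admissible. However, $\varphi(3e_n,0)\to-3$, and monotonicity fails for the pair $3e_1+20e_2$ and $3e_2$.
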